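# How Accurately Must Flow Proportions Be Learned? A Markov Chain Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can be made to output valid graph flows by letting it predict only the proportions in which each vertex splits its outflow. An iterative solver then turns any positive proportions into a flow that meets the demands. This work asks how accurate the prediction must be for that flow to have nearly minimum cost, when the network may aim at the most forgiving proportions that exist.

The worst case is determined up to constant factors and an additive logarithm. Consider a graph of diameter $D$ in which every edge lies on a cycle of length at most $g$. For linear costs, an approximation ratio of $1+\gamma$ requires $\Theta\big(D\log(1+\sqrt{\min(\gamma,g)}/\gamma)\big)$ bits of accuracy. With $b\le D$ bits, the best ratio is therefore of order $D/b$ when all streets are two-way, and of order $\min(D^{3/2}/b,\,D^2/b^2)$ when one-way streets are allowed. A sharp law is also obtained for quadratic costs.

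The question is then answered for individual instances. For strongly convex costs, on a nondegenerate instance whose optimal flow ends at two or more sinks, errors of size $\delta$ force an excess cost of exactly order $\delta^{1/\kappa}$. The integer $\kappa$ is given by a formula over spanning forests and can be about $D/2$. All lower bounds also hold for independent random errors.

## Contents

1. Introduction
2. Related Work
3. Notation and Problem Statement
4. Precision in the Worst Case
5. The Error Exponent of a Single Instance
6. Mitigating the Loss with Early Stopping
7. Future Work
8. Conclusion
9. Proofs

## 1 Introduction

This report determines the accuracy with which flow proportions must be predicted in order to solve minimum cost flow (MCF) problems.

Kannan [8] trains a graph neural network for the MCF problem by minimizing a duality gap. Such training needs every output to be feasible. The network therefore predicts a score for each edge, softmax converts the scores into proportions, and a solver pushes flow along these proportions until every demand is met. Section 7.2 of [8] observes that a modest error can overfill a sink. The surplus must then find another sink while obeying the same proportions, and it passes around many cycles on the way.

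That observation concerns one trained model. It leaves open whether a better model could avoid the loss by aiming at slightly suboptimal proportions that give surplus flow an easy way out. This report optimizes over all such choices and obtains three results.

1. For linear costs, theorem 1 gives the tradeoff between accuracy and approximation ratio on all strongly connected graphs. A constant ratio can require errors that are exponentially small in the diameter. One-way streets change the form of the tradeoff.
2. For the cost $x^2$ used in [8], theorem 2 shows that even a polynomially large ratio can require $D\log m$ bits on a graph with $m$ edges.
3. For a fixed nondegenerate instance, theorem 3 identifies the exact rate at which the excess cost vanishes with the error.

The upper bounds in the first two results rest on one construction. A circulation is added to the optimal flow so that the resulting Markov chain has a stationary distribution close to the flow's own throughput. This circulation is selected by a fixed point argument.

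Section 2 reviews earlier work, and section 3 defines the problem. Sections 4 and 5 state the results. Section 6 describes a change to the solver that avoids the loss. Sections 7 and 8 give open questions and conclusions, and section 9 contains the proofs.

## 2 Related Work

The results connect learned routing with the perturbation theory of Markov chains. To our knowledge, the tradeoff studied here has not previously been bounded from either side.

### 2.1 Routing by Proportions

Splitting proportions were used as optimization variables by Gallager [4]. The solver of [8] is a form of the filling rule for Markov chains, whose exit frequencies were studied by Lovász and Winkler [11]. It is also a divisible sandpile [10]. The minimality property in lemma 1 is known in both settings.

The closest error analysis is that of Lavastida, Moseley, Ravi and Xu [9]. They route flow through a layered acyclic graph in proportion to predicted vertex weights. A multiplicative error $\eta$ in the weights loses at most a factor $\eta^{2L}$ in throughput on $L$ layers, so logarithmically many bits suffice. Their model discards surplus flow. The present work shows that delivering the surplus by the same proportions requires exponentially more bits. Section 6 instead repairs the output after prediction, a general strategy used for example in [2].

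### 2.2 Perturbations of Markov Chains

O'Cinneide [12] showed that small relative errors $\delta$ in an $n$-state chain change its stationary distribution by a relative $O(n\delta)$. Sharper entrywise bounds appear in [15]. Freidlin and Wentzell [3, Chapter 6] express the orders of hitting times under rare transitions through minimum spanning forests. These works take the chain as given, whereas here it is chosen subject to a cost budget. Their forest method is used throughout section 9, and the exponent $\kappa$ is a Freidlin–Wentzell exponent minimized over the choice of chain.

### 2.3 Speed Limits and Fixed Points

Virág [16] bounds how quickly a reversible walk can cover a distance when the ratio of its endpoint weights is limited. Speed limits in stochastic thermodynamics trade the number of jumps against entropy production [14]. Dechant [1] relates the optimal tradeoff to the Wasserstein distance on the graph. The two-way case of theorem 1 has the same shape as these tradeoffs. The $\gamma^{-1/2}$ regime and the exponent $3/2$ arise only with one-way edges.

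The identity behind lemma 3 is a one-step form of the Hatano–Sasa identity [7], and its fixed point step is the argument of Hartman and Stampacchia [6]. Goranci, Henzinger, Räcke and Sricharan [5] recently used Brouwer's theorem for a related purpose, to select resistances for oblivious routing on undirected graphs.

## 3 Notation and Problem Statement

### 3.1 Graph Notation

The graph $G=(V,E)$ is directed and strongly connected, with no loops or parallel edges. It has $n\ge2$ vertices, $m$ edges and diameter $D$. Its *return length* $g$ is the least integer such that every edge lies on a directed cycle with at most $g$ edges. Thus $2\le g\le D+1$, and $g=2$ exactly when every street is two-way.

For $X\in\mathbb R^E$, let $(\partial X)_i$ be the inflow minus the outflow at $i$. The demand vector $d\neq0$ sums to zero and is negative at sources. A *flow* is a vector $X\ge0$ with $\partial X=d$. A *circulation* is a vector $W\ge0$ with $\partial W=0$.

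The cost of a flow is $C(X)=\sum_e c(X_e)$, where $c$ is convex and strictly increasing with $c(0)=0$. An optimal flow is denoted by $X^*$ and its cost by $\mathrm{OPT}$. The support of $X^*$ is acyclic.

### 3.2 The Flow Solver

Scores $s\in\mathbb R^E$ define the row-stochastic matrix

$$P^s_{ij}=\frac{\exp(s_{ij})}{\sum_{(i,k)\in E}\exp(s_{ik})}\qquad\text{for }(i,j)\in E,$$

with all other entries zero. A vector $X$ *follows* $P$ if $X_{ij}=u_iP_{ij}$ for some row vector $u\ge0$. In that case $u$ lists the outflows and $\partial X=u(P-I)$.

The solver of [8] starts from $X=0$ and iterates

$$f(X)_{ij}=P_{ij}\max\Big(\sum_kX_{ki}-d_i,\;0\Big).$$

Its limit for $P=P^s$ is written $F(s)$. This limit is the object whose feasibility is guaranteed in [8].

**Lemma 1.** The limit $F(s)$ exists and is the entrywise least flow that follows $P^s$.

*Proof.* See section 9.1. □

### 3.3 The Precision Problem

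The *excess* of $s$ is $\Delta(s)=C(F(s))/\mathrm{OPT}-1$, and $s$ is *$\gamma$-good* if $\Delta(s)\le\gamma$. A network that aims at $s$ with error $\delta$ outputs some point of the *cube* $\{s+\xi:\|\xi\|_\infty\le\delta\}$.

**Definition 1.** The *required precision* $b(\gamma)$ is the infimum of all $b\ge0$ such that some cube of radius $2^{-b}$ consists of $\gamma$-good points. The best worst-case and average excesses are

$$\Delta_{\max}(\delta)=\inf_s\sup_{\|\xi\|_\infty\le\delta}\Delta(s+\xi),\qquad \Delta_{\rm avg}(\delta)=\inf_s\,\mathbb E\,\Delta(s+\xi),$$

where the expectation is over $\xi$ uniform in $[-\delta,\delta]^E$.

The target $s$ may depend arbitrarily on the instance, so lower bounds on these quantities apply to every architecture. Bits measure tolerance to error here, rather than description length.

## 4 Precision in the Worst Case

### 4.1 A Motivating Example

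Consider a two-way street with a source near the middle and a sink at each end. If the source splits its supply slightly wrongly, the surplus must walk back from one end. Nearly optimal proportions push it toward that end at every step, so the walk takes exponentially long. Weakening this bias shortens the walk but makes all the other flow wander as well.

Section 9.3 quantifies this conflict. On a street with 44 vertices and linear costs, no target stays within 10% of the optimum under score errors of size $10^{-15}$.

### 4.2 Linear Costs

For $\gamma>0$, define

$$\beta=D\ln\Big(1+\frac{\sqrt{\min(\gamma,g)}}{\gamma}\Big).$$

**Theorem 1.** Let $c(x)=x$.

(a) Every instance satisfies $b(\gamma)\le38\beta+\log_2(30m)$.

(b) Let $D\ge8$, $2\le g\le D+1$ and $\gamma>0$. Some instance with diameter at most $D$ and return length at most $g$ satisfies $b(\gamma)\ge\beta/576-1$. Its graph is planar, has bounded degree, and has $O(D^{3/2})$ edges.

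*Proof.* See sections 9.2 and 9.3. □

The bound has three regimes.

| Allowed excess | Order of $\beta$ |
|---|---|
| $\gamma\le1/2$ | $D\log(1/\gamma)$ |
| $1/2\le\gamma\le g$ | $D/\sqrt\gamma$ |
| $\gamma\ge g$ | $D\sqrt g/\gamma$ |

**Corollary 1.** Let $c(x)=x$, $D\ge 8$, $2\le g\le D+1$ and $K\log D\le b\le D$, where $K$ is a large absolute constant. Consider all instances with diameter at most $D$, return length at most $g$, and at most $2^{b/2}$ edges. The supremum of $1+\Delta_{\max}(2^{-b})$ over these instances is

$$\Theta\Big(\min\Big\{\frac{D\sqrt g}{b},\ \frac{D^2}{b^2}\Big\}\Big).$$

*Proof.* For $\gamma\ge1$, the quantity $\beta$ is within a factor two of $D\min(\gamma^{-1/2},\sqrt g/\gamma)$. This expression equals $b$ when $\gamma$ is the displayed minimum, which is at least one. Apply part (a) at a large constant multiple of that minimum and part (b) at a small constant multiple. If the small multiple is below one, the lower bound is trivial. □

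Part (b) also applies to the cost $\exp(x)-1$ of [8], with $2\gamma$ in place of $\gamma$ inside $\beta$. The solver is positively homogeneous in $d$, and $x\le \exp(x)-1=x+O(x^2)$ near zero. After scaling the demands down, every $\gamma$-good score vector for this cost is therefore $2\gamma$-good for the linear cost.

### 4.3 Quadratic Costs

For quadratic costs, the number of edges enters the leading term.

**Theorem 2.** Let $c(x)=x^2$, and put $\rho=m/(D\gamma)$.

(a) Every instance satisfies $b(\gamma)=O\big(D\log(2+\rho)+\log m\big)$.

(b) Let $D\ge14$, $m\ge2D$ and $0<\gamma\le m/D$. Some instance with diameter at most $D$ and at most $m$ edges satisfies $b(\gamma)\ge\frac{D}{72}\log_2(2+\rho)-1$.

*Proof.* See sections 9.2 and 9.3. □

## 5 The Error Exponent of a Single Instance

This section fixes an instance and lets $\delta$ tend to zero. Implied constants may depend on the instance.

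### 5.1 Terminals and Detours

**Assumption 1.** The cost $c$ is twice continuously differentiable on $[0,\infty)$, with $c''>0$.

Both cost functions evaluated in [8] satisfy this assumption. The optimum $X^*$ is then unique. Let $E^*$ be its support and $V^*$ the set of vertices incident to $E^*$. The optimality conditions give prices $\alpha$ such that the reduced costs

$$\bar c_{ij}=c'(X^*_{ij})+\alpha_i-\alpha_j$$

are nonnegative on $E$ and vanish on $E^*$.

A *terminal* is a vertex of $V^*$ with no outgoing edge in $E^*$, that is, a sink that forwards nothing. Let $T$ be the set of terminals. A *detour* is a directed path between distinct vertices of $V^*$ with no edge in $E^*$ and no interior vertex in $V^*$. Let $E^\circ$ be the set of pairs $(i,j)\notin E^*$ with a detour from $i$ to $j$.

**Assumption 2.** The graph $(V^*,E^*)$ is connected when directions are ignored, and every detour contains an edge with $\bar c>0$.

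The first condition holds whenever no nonempty proper subset of the sources and sinks has total demand zero. The second is strict complementarity for paths.

### 5.2 Defining the Exponent

For a nonempty vertex set $R$, an *$R$-forest* selects one outgoing edge at each vertex outside $R$, so that following the selected edges always leads into $R$. For $H\subseteq E^\circ$, let $w_H(R)$ be the least number of edges of $H$ in an $R$-forest of $(V^*,E^*\cup H)$. This number is infinite if there is no such forest. Braces are omitted for small sets $R$.

**Definition 2.** If $|T|\ge2$, the *error exponent* is

$$\kappa=\min_{H,\,t}\ \max_{a\in T\setminus\{t\}}\big(w_H(t)-w_H(a,t)\big).$$

The minimum is over $H\subseteq E^\circ$ and $t\in T$ with $w_H(t)<\infty$.

The choice $H=E^\circ$ is admissible by strong connectivity. Deleting the edge out of $a$ from a $t$-forest shows that $\kappa\ge1$.

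**Theorem 3.** Suppose assumptions 1 and 2 hold. If $|T|\ge2$, then as $\delta\to0$,

$$\Delta_{\max}(\delta)=\Theta(\delta^{1/\kappa})\qquad\text{and}\qquad\Delta_{\rm avg}(\delta)=\Theta(\delta^{1/\kappa}).$$

If $|T|=1$, both quantities are $O(\delta^2)$.

*Proof.* See sections 9.4 and 9.5. □

With two terminals, $w_H(a,t)=0$. The exponent is then the least number of detours on a path from one terminal to the other, in either direction. On the street of section 4.1 with cost $x^2$, this gives $\kappa=21$. Asymptotically, each halving of the excess takes 21 further bits.

The dual side of the loss in [8] behaves much better. For $c(x)=x^2$, the dual function is $\sum_i\alpha_id_i-\frac14\sum_{(i,j)\in E}\max(\alpha_j-\alpha_i,0)^2$. Errors of size $\delta$ in the optimal prices lower it by at most $m\delta^2$. When $|T|\ge2$, the primal parameterization thus sets the order of the attainable duality gap.

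## 6 Mitigating the Loss with Early Stopping

The lower bounds arise because surplus flow must obey the same proportions as all other flow. Consider instead stopping the solver after $n$ iterations, pairing the remaining surplus with unmet demand arbitrarily, and sending it along shortest paths. The result $\hat X$ is still a valid flow.

**Proposition 1.** For $\delta\le1/4$, there is a cube of radius $\delta$ on which
$$\|\hat X-X^*\|_1\le4n(D+1)\,\delta\,\|X^*\|_1 .$$

*Proof.* See section 9.6. □

For linear costs and $\gamma\le1$, this modified solver needs only $O(\log(n/\gamma))$ bits.

## 7 Future Work

The targets in theorems 1(a) and 2(a) come from Brouwer's theorem, and this work gives no efficient algorithm for finding them. Theorem 3 leaves degenerate instances open. The results also concern the limit of the solver, whereas the experiments in [8] cap the number of iterations. Measuring how much of the observed suboptimality comes from this mechanism would require new experiments.

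## 8 Conclusion

Flow proportions guarantee feasibility, but a good approximation can require predicting them with error exponentially small in the diameter. This report gives the worst-case tradeoff for linear and quadratic costs, and the exact error exponent of nondegenerate instances with several terminals. The obstruction holds for every choice of target scores, and it disappears when surplus flow is routed separately.

## 9 Proofs

### 9.1 Forests and the Solver

Let $Q$ assign nonnegative weights to ordered pairs of distinct states. Let $\tau_Q(R)$ be the sum, over all $R$-forests, of the product of the edge weights. We use the following consequences of the matrix-tree theorem [3, 13].

**(F1)** Let $Q$ be stochastic and irreducible. Its stationary distribution is proportional to $(\tau_Q(i))_i$. The probability that the walk from $a\notin R$ meets $R$ before returning to $a$ is
$$\mathrm{esc}_Q(a,R)=\tau_Q(R)/\tau_Q(R\cup\{a\}).$$

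**(F2)** Suppose $\tau_Q(t)>0$. Deleting row and column $t$ from $\mathrm{diag}(Q\mathbf 1)-Q$ gives an invertible matrix, with inverse $\Gamma$. The entry $\Gamma_{ij}$ is the expected time spent at $j$ before hitting $t$ by the continuous-time chain with rates $Q$ started at $i$. Moreover,
$$\Gamma_{ij}\le\Gamma_{jj}=\tau_Q(j,t)/\tau_Q(t).$$
For stochastic $Q$, these times are also the expected visit counts of the discrete walk.

We also use an excursion formula. Suppose $P$ is irreducible, $u(P-I)=d$, and $d$ vanishes outside a nonempty set $S$. Then

$$u_kP_{kl}=\sum_{i\in S}u_i\,\mathbb E_i\big[\text{number of uses of }(k,l)\text{ up to the first return to }S\big].\tag{1}$$

Indeed, the equations at vertices outside $S$ determine $u$ there from its values on $S$, and the expected visit counts solve these equations.

*Proof of lemma 1.* Since $P$ is irreducible and $d$ sums to zero, the system $u(P-I)=d$ has a solution. Adding a multiple of the stationary distribution makes it nonnegative. Hence some flow follows $P$, and every such flow is a fixed point of $f$.

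The map $f$ is monotone and continuous. Its iterates from zero therefore increase to a fixed point $X$ that lies below every flow following $P$. The outflows of $X$ are $u_i=\max(\sum_kX_{ki}-d_i,0)$. Total outflow equals total inflow, so $\sum_iu_i=\sum_i(\sum_kX_{ki}-d_i)$. It follows that $u_i=\sum_kX_{ki}-d_i$ for every $i$, and $X$ is a flow. □

### 9.2 Upper Bounds on the Precision

Let $X$ be a flow that is positive on every edge. Let $u$ be its outflows, let $P_{ij}=X_{ij}/u_i$, and let $\pi$ be the stationary distribution of $P$. Define

$$\psi_i=\ln(\pi_i/u_i),\qquad x_{ij}=\psi_i-\psi_j,\qquad\omega=\max_i\psi_i-\min_i\psi_i .$$

The first lemma shows that $\omega$ controls the tolerance to error.

**Lemma 2.** Let $s_e=\ln X_e$, let $0<\eta\le1$, and put $\delta=\eta\exp(-\omega)/(10m)$. Then $F(s+\xi)\le(1+\eta)X$ entrywise whenever $\|\xi\|_\infty\le\delta$.

*Proof.* Put $P'=P^{s+\xi}$ and $X'_{ij}=u_iP'_{ij}$. The entries of $P'$ and $P$ agree within a factor $\exp(2\delta)$, so $|X'_e-X_e|\le3\delta X_e$.

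By (F1), the vector $S_{ij}=\tau_{P'}(i)P'_{ij}/\sum_k\tau_P(k)$ is a circulation following $P'$. It agrees with $\pi_iP_{ij}=\exp(\psi_i)X_{ij}$ within a factor $\exp(2n\delta)$. Since $4n\delta\le1$, any two edges satisfy

$$S_{e'}/S_e\le\exp(1+\omega)\,X_{e'}/X_e .$$

For $e=(i,j)$, let $Y_e^+$ list the expected edge counts of the $P'$-walk from $i$ until it hits $j$. Define $Y_e^-$ in the same way from $j$ to $i$. Both follow $P'$, and $\partial Y_e^\pm=\pm\partial\mathbf 1_e$. Their sum is a circulation following $P'$, so it is a multiple of $S$. The first walk uses $e$ at most once and the second never uses it. Hence $Y_e^\pm\le S/S_e$.

Now set

$$Y=X'+\sum_e|X_e-X'_e|\,Y_e^{\pm},$$

taking in each term the sign of $X_e-X'_e$. Then $Y$ follows $P'$ and $\partial Y=\partial X=d$. The bounds above give

$$Y\le\big(1+3\delta+3m\delta\exp(1+\omega)\big)X\le\big(1+10m\delta\exp(\omega)\big)X,$$

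where the last step uses $m\ge2$. Lemma 1 gives $F(s+\xi)\le Y$. □

The next lemma selects the circulation to add to $X^*$. Let $\Phi(x)=\exp(x)-1-x$, which is convex and nonnegative.

**Lemma 3.** For every norm $\|\cdot\|$ and every $M>0$, there is a circulation $W$, positive on every edge and with $\|W\|\le M$, such that the flow $X=X^*+W$ satisfies

$$\sum_eZ_e\Phi(x_e)\le\frac{2\|Z\|}{M}\sum_eX^*_e\big(1-\exp(x_e)\big)\qquad\text{for every circulation }Z.\tag{2}$$

*Proof.* First let $W$ be any positive circulation. Stationarity of $\pi$ reads $\sum_iX_{ij}\exp(\psi_i)=u_j\exp(\psi_j)$. Dividing by $\exp(\psi_j)$ and summing over $j$ gives $\sum_eX_e(\exp(x_e)-1)=0$. Also $\sum_eW_ex_e=0$, since $W$ is a circulation. Therefore

$$\sum_eW_e\Phi(x_e)=\sum_eX^*_e\big(1-\exp(x_e)\big).\tag{3}$$

Let $\mathcal K$ be the compact convex set of circulations with norm at most $M/2$. By strong connectivity, some $W_0\in\mathcal K$ is positive on every edge. For $Z\in\mathcal K$, let $\Psi(Z)$ be the vector $(\Phi(x_e))_e$ of the flow $X^*+W_0+Z$. This vector is continuous in $Z$.

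By Brouwer's theorem, the map that sends $Z$ to the Euclidean projection of $Z+\Psi(Z)$ onto $\mathcal K$ has a fixed point $Z_0$. Put $W=W_0+Z_0$. The optimality condition for the projection, together with $\Psi\ge0$, gives

$$\langle\Psi(Z_0),Z\rangle\le\langle\Psi(Z_0),Z_0\rangle\le\langle\Psi(Z_0),W\rangle\qquad\text{for all }Z\in\mathcal K .$$

Rescaling $Z$ and applying (3) proves (2). □

To bound $\omega$, take a shortest path from a maximizer of $\psi$ to a minimizer, and a shortest path back. Let $Z^\circ$ be the circulation that sends one unit around this closed walk. The first path has at most $D$ edges, and its values $x_e$ sum to $\omega$. Padding with zeros and using convexity gives

$$D\,\Phi(\omega/D)\le\sum_eZ^\circ_e\Phi(x_e).\tag{4}$$

If $x\ge0$ and $\Phi(x)\le y$, then $x\le\sqrt{2y}$ and $\exp(x)\le1+\sqrt{2y}+y\le(1+\sqrt y)^2$. Thus

$$\Phi(\omega/D)\le y\quad\Longrightarrow\quad\omega\le2D\ln(1+\sqrt y).\tag{5}$$

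*Proof of theorem 1(a).* Apply lemma 3 with the $\ell_1$ norm and $M=\gamma\,\mathrm{OPT}/3$. Put

$$\sigma=\frac2M\sum_eX^*_e(1-\exp(x_e))\ \le\ \frac6\gamma\max_e\,(1-\exp(x_e)).$$

In particular, $0\le\sigma\le6/\gamma$.

Applying (2) to a shortest cycle through $e$ gives $\Phi(x_e)\le g\sigma$. For $x\le0$ and $z=1-\exp(x)$, we have $\Phi(x)=-z-\ln(1-z)\ge z^2/2$. Hence $1-\exp(x_e)\le\sqrt{2g\sigma}$ on every edge. This gives $\sigma\le(6/\gamma)\sqrt{2g\sigma}$, so $\sigma\le72g/\gamma^2$. The two bounds together yield

$$2\sigma\le144\min(\gamma,g)/\gamma^2 .$$

Since $\|Z^\circ\|_1\le2D$, equations (2) and (4) give $\Phi(\omega/D)\le2\sigma$. By (5), $\omega\le24\beta$.

Apply lemma 2 with $\eta=\min(1,\gamma)/3$. Since $(1+\eta)(1+\gamma/3)\le1+\gamma$, the resulting cube is $\gamma$-good. For $\gamma\le1$ we have $\ln(1/\gamma)\le2\beta$. The radius therefore always satisfies $\ln(1/\delta)\le26\beta+\ln(30m)$. □

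*Proof of theorem 2(a).* Put $\gamma'=\sqrt{1+\gamma}-1\ge\min(\gamma,\sqrt\gamma)/3$. Apply lemma 3 with the $\ell_2$ norm and $M=\gamma'\|X^*\|_2/3$. We have $\|Z^\circ\|_2\le2\sqrt D$ and $\|X^*\|_1\le\sqrt m\,\|X^*\|_2$. Equations (2) and (4), together with $m\ge D$, give

$$\Phi(\omega/D)\le12\sqrt{m/D}\,/\gamma'\le36(2+\rho).$$

By (5), $\omega=O(D\log(2+\rho))$.

Apply lemma 2 with $\eta=\min(1,\gamma')/3$, for which $1/\eta\le9(2+\rho)$. On the resulting cube, $\|F\|_2\le(1+\gamma')\|X^*\|_2$, so the cube is $\gamma$-good. Its radius satisfies the claimed bound. □

### 9.3 Lower Bounds on the Precision

Each hard instance is built from two copies of a *half*. A half has junctions $v_1,v_2,\dots$, with a *link* between each consecutive pair. Its demands sum to zero, and $v_1$ supplies one unit.

Write $\bar v_1$ for the first junction of the second copy. Join the copies by the edge $e_0=(v_1,\bar v_1)$ and its reverse, and move $\nu\in(0,1]$ units of supply from $\bar v_1$ to $v_1$. Every flow sends a net amount $\nu$ across this bridge. It therefore restricts to a flow on each half for the original demands.

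Let $s'=s+\theta\mathbf 1_{e_0}$, and put $X=F(s)$ and $X'=F(s')$. If a vertex $v$ has positive outflow in $X$, passing to $X'$ multiplies all its outgoing edges other than $e_0$ by a common factor. Write this factor as $1+r_v\ge0$.

**Lemma 4.** Fix $\ell$ and $\Lambda>0$. Suppose that whenever $s$ is $\gamma$-good, each copy satisfies $r_{v_{\ell+1}}=\Lambda'r_{v_1}$ for some $\Lambda'\ge\Lambda$. Then, in any cube of radius $\delta\le1$, the fraction of $\gamma$-good points is at most $2/(\Lambda\delta)$. In particular, $b(\gamma)\ge\log_2\Lambda-1$.

*Proof.* Suppose $s$ and $s'$ are both good and $|\theta|\le2$. Put $r=r_{v_1}$ and $\bar r=r_{\bar v_1}$. Both $1+r$ and $1+\bar r$ are positive, because each first junction sends at least one unit into its half.

Let $B$ be the value of $X$ on the reverse of $e_0$. The net flow of $X'$ across the bridge is $\nu$, so

$$\exp(\theta)(1+r)(B+\nu)=(1+\bar r)B+\nu .$$

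Thus $\exp(\theta)(1+r)$ lies between $1$ and $1+\bar r$, which gives $|\theta|\le|\ln(1+r)|+|\ln(1+\bar r)|$.

Exchanging $s$ and $s'$ inverts both factors. We may therefore assume that one copy has $r_{v_1}\le\exp(-|\theta|/2)-1\le-|\theta|/4$. Since $r_{v_{\ell+1}}\ge-1$ in that copy, we obtain $|\theta|\le4/\Lambda$. The claim follows by integrating over the segments of the cube parallel to $\mathbf 1_{e_0}$. □

Three kinds of half are used. In each case, $\Lambda$ is obtained from the convexity of $z\mapsto\ln(1+1/z)$.

**The two-way street.** The half is a two-way path $v_1,\dots,v_{\ell+2}$ with $\ell\ge2$ and a unit sink at its end. Take $\nu=1$ and $c(x)=x$. The diameter and $\mathrm{OPT}$ both equal $2\ell+3$.

Link $i$ carries some amount $J_i$ inward and $J_i+1$ outward, with $J_i>0$ for $i\le\ell$. Its net flow is also one in $X'$, so

$$r_{v_{i+1}}=(1+1/J_i)\,r_{v_i}\qquad(i\le\ell).\tag{6}$$

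If $s$ is good, then $2\sum_iJ_i\le(2\ell+3)\gamma$. The mean of $J_1,\dots,J_\ell$ is then at most $2\gamma$, and lemma 4 applies with

$$\Lambda=\Big(1+\frac1{2\gamma}\Big)^\ell.\tag{7}$$

The example of section 4.1 is the case $\ell=20$, $\gamma=0.1$, where $2/\Lambda=2\cdot6^{-20}<10^{-15}$.

**The street with one-way bypasses.** The half has junctions $v_1,\dots,v_{\ell+1}$. Link $i$ consists of:

- a two-way path with $k$ segments from $v_i$ to $v_{i+1}$;
- an edge from $v_i$ to a new vertex $t_i$;
- a one-way path with $k^2$ edges from $t_i$ to $v_{i+1}$.

For $i\le\ell$, the vertex $v_i$ supplies one unit and $t_i$ demands one unit. Take $\nu=1$ and $c(x)=x$. Then $\mathrm{OPT}=2\ell+1$, the return length is at most $k^2+k+1$, and the diameter is at most $2\ell k+2k^2+1$.

Fix a link. Let its one-way path carry $q\ge0$, so that $(v_i,t_i)$ carries $1+q$. Segment $j$ of the two-way path then carries some $A_j>0$ outward and $A_j+q$ inward. Let $r_0,\dots,r_k$ be the values of $r$ along this path.

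The edge $(v_i,t_i)$ and segment $j$ form a cut, whose net flow is one in both $X$ and $X'$. Hence

$$r_{j-1}A_j+r_0(1+q)=r_j(A_j+q).$$

The solution is $r_j=(1+y_j)r_0$, where $y_0=0$ and

$$y_j=\frac{y_{j-1}A_j+1}{A_j+q},\qquad\text{equivalently}\qquad(y_j-y_{j-1})A_j=1-qy_j .$$

The first form gives $qy_j\le1$ by induction. The second then shows that $y_j$ is nondecreasing.

Put $U_i=k^2q+\sum_jA_j$. We claim that $y_k\ge k^2/(2U_i)$. If $qy_k\ge1/2$, then $y_k\ge1/(2q)\ge k^2/(2U_i)$. Otherwise every increment $y_j-y_{j-1}$ is at least $1/(2A_j)$, and Cauchy–Schwarz gives $y_k\ge k^2/(2\sum_jA_j)\ge k^2/(2U_i)$.

Link $i$ costs at least $1+U_i$, and the bridge costs at least one. If $s$ is good, then $\sum_iU_i\le(2\ell+1)\gamma\le3\ell\gamma$. Lemma 4 applies with

$$\Lambda=\Big(1+\frac{k^2}{6\gamma}\Big)^\ell.\tag{8}$$

*Proof of theorem 1(b).* Put $\mu=\min(\gamma,g)$.

If $\mu<9$, use the two-way street with $\ell=\lfloor(D-3)/2\rfloor\ge D/4$. Here $\beta\le D\ln(1+3/\gamma)\le6D\ln(1+1/(2\gamma))$, so (7) gives $\ln\Lambda\ge\beta/24$.

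If $\mu\ge9$, use the street with bypasses, with

$$k=\lfloor\sqrt\mu/3\rfloor\ge\sqrt\mu/6,\qquad \ell=\lfloor D/(4k)\rfloor\ge D/(8k).$$

The return length is at most $3k^2\le g$. The diameter is at most $D/2+2(D+1)/9+1\le D$. There are $O(Dk)=O(D^{3/2})$ edges. Since $k^2\le\gamma$, equation (8) gives

$$\ln\Lambda\ge\frac D{8k}\cdot\frac{k^2}{12\gamma}\ge\frac{D\sqrt\mu}{576\gamma}\ge\frac\beta{576}.$$

Both graphs are planar and have bounded degree. □

**The wide street.** Start from the two-way street and replace each outward edge of each half by $N$ disjoint paths of length two. Take $\nu=N^{-1/2}$ and $c(x)=x^2$. The diameter is at most $3\ell+5$, and there are $2(\ell+1)(2N+1)+2$ edges.

Link $i$ costs at least $2/N+J_i^2$, the bridge costs at least $1/N$, and $\mathrm{OPT}=(4\ell+5)/N$. Equation (6) still holds. If $s$ is good, then $\sum_iJ_i^2\le8\ell\gamma/N$, so lemma 4 applies with $\Lambda=\big(1+\sqrt{N/(8\gamma)}\big)^\ell$.

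*Proof of theorem 2(b).* Use the wide street with $\ell=\lfloor(D-5)/3\rfloor\ge D/6$ and $N=\lfloor m/(2D)\rfloor\ge m/(4D)$. It has diameter at most $D$ and at most $2ND\le m$ edges. Since $\rho\ge1$,

$$\ln\Lambda\ge\frac D6\ln\Big(1+\sqrt{\rho/32}\Big)\ge\frac D{36}\ln(1+\sqrt\rho)\ge\frac D{72}\ln(2+\rho).\qquad\square$$

### 9.4 The Exponent: Lower Bound

Every flow satisfies

$$C(X)-\mathrm{OPT}=\sum_e\bar c_eX_e+\sum_e\big(c(X_e)-c(X_e^*)-c'(X^*_e)(X_e-X_e^*)\big).\tag{9}$$

For flows of bounded cost, the second sum is $\Theta(\|X-X^*\|^2)$.

Let $|T|\ge2$, and let $\epsilon>0$ be sufficiently small. In this section, "good" means $\epsilon$-good. We show that the fraction of good points in any cube of radius $\delta\le1$ is $O(\epsilon^\kappa/\delta)$. Taking $\epsilon$ to be a small multiple of $\delta^{1/\kappa}$ makes this fraction at most $1/2$, which gives $\Delta_{\max}\ge\Delta_{\rm avg}=\Omega(\delta^{1/\kappa})$.

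**Step 1: good scores rarely use detours.** Let $s$ be good. Write $P=P^s$ and $X=F(s)$, and let $u$ be the outflows of $X$. By (9), $\|X-X^*\|=O(\sqrt\epsilon)$, and $X_e=O(\epsilon)$ whenever $\bar c_e>0$.

For distinct $i,j\in V^*$, let $Q_{ij}$ be the probability that the walk from $i$ first meets $V^*\setminus\{i\}$ at $j$. The matrix $Q$ is stochastic, irreducible, and supported on $E^*\cup E^\circ$. Put $\lambda_i=\mathrm{esc}_P(i,V^*\setminus\{i\})$. Then $\lambda_iQ_{ij}$ is the probability that the first return to $V^*$ occurs at $j$.

If $(i,j)\in E^\circ$, such an excursion contains a detour, and hence an edge with $\bar c>0$. Equation (1) with $S=V^*$ gives $u_i\lambda_iQ_{ij}=O(\epsilon)$. If $(i,j)\in E^*$, then $u_i\lambda_i\ge X_{ij}=\Omega(1)$ and $Q_{ij}\ge P_{ij}=\Omega(1)$. We conclude that

$$Q=\Theta(1)\text{ on }E^*,\qquad Q_{ij}=O(\epsilon)\text{ for }(i,j)\in E^\circ,\ i\notin T,\qquad u_i\lambda_i=O(\epsilon)\text{ for }i\in T.\tag{10}$$

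**Step 2: two terminals are nearly separated.** We may assume that the cube contains a good point. Take $Q$ at this point, and choose $t\in T$ to maximize $\tau_Q(t)$.

Obtain $\hat Q$ from $Q$ by multiplying the rows of the terminals by $\epsilon$. By (10), the weights $\hat Q$ are $\Theta(1)$ on $E^*$ and lie in $[0,K\epsilon]$ on $E^\circ$, for a constant $K$. We claim that, for a constant $K'$,

$$\tau_{\hat Q}(t)\le K'\epsilon^\kappa\sum_{a\in T\setminus\{t\}}\tau_{\hat Q}(a,t).\tag{11}$$

Both sides are affine in each individual weight on $E^\circ$. It therefore suffices to check the corners of the box, where the weights equal $K\epsilon$ on some set $H$ and vanish on $E^\circ\setminus H$. At such a corner, the left side is zero if $w_H(t)=\infty$. Otherwise each forest sum in (11) has order $\epsilon^{w_H(R)}$, and definition 2 supplies a terminal $a$ with $w_H(t)\ge\kappa+w_H(a,t)$. This proves (11).

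Choose $a$ to give the largest term on the right of (11). By (F1),

$$\tau_{\hat Q}(t)/\tau_{\hat Q}(a,t)=\epsilon\,\mathrm{esc}_Q(a,t),$$

so $\mathrm{esc}_Q(a,t)=O(\epsilon^{\kappa-1})$. By the choice of $t$, the probability $\mathrm{esc}_Q(t,a)=\tau_Q(a)/\tau_Q(a,t)$ is no larger.

We have $\mathrm{esc}_P(a,t)=\lambda_a\,\mathrm{esc}_Q(a,t)$, and likewise with $a$ and $t$ exchanged. By (F1), every escape probability of $P$, including each $\lambda_i$, varies by only a constant factor over the cube. Combining this with (10) gives

$$u_a\,\mathrm{esc}_P(a,t)+u_t\,\mathrm{esc}_P(t,a)=O(\epsilon^\kappa),\tag{12}$$

where $u$ may come from any good point of the cube and $P$ from any point of the cube.

**Step 3: the good points form a thin set.** For $s$ in the cube, let $h_i$ be the probability that the $P^s$-walk from $i$ hits $t$ before $a$. Then $h_a=0$ and $h_t=1$. Since $E^*$ is connected, some edge $e=(i,j)\in E^*$ has $|h_i-h_j|\ge1/n$. Let $\mathcal G_e$ be the set of good points of the cube at which this inequality holds for $e$.

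Suppose that $s$ and $s'=s+\theta\mathbf 1_e$ both lie in $\mathcal G_e$. Let $P,u,h$ belong to $s$, and let $P',u'$ belong to $s'$. The equations $u(P-I)=d=u'(P'-I)$ give

$$u'(P'-P)h=(u-u')(P-I)h .$$

The vector $(P-I)h$ equals $\mathrm{esc}_P(a,t)$ at $a$, equals $-\mathrm{esc}_P(t,a)$ at $t$, and vanishes elsewhere. By (12), the right side is $O(\epsilon^\kappa)$.

The matrices $P$ and $P'$ differ only in row $i$. Since $i\notin T$, we have $(Ph)_i=h_i$, and the left side equals

$$u'_i\,\frac{(\exp(\theta)-1)P_{ij}}{1+(\exp(\theta)-1)P_{ij}}\,(h_j-h_i).$$

Its absolute value is $\Omega(|\theta|)$, because $u_i'$ and $P_{ij}$ are $\Omega(1)$ and $|\theta|\le2$. Hence $|\theta|=O(\epsilon^\kappa)$.

Each $\mathcal G_e$ therefore occupies a fraction $O(\epsilon^\kappa/\delta)$ of the cube. These sets cover the good points, which completes the proof. □

### 9.5 The Exponent: Upper Bound

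First let $|T|\ge2$. Let $H$ and $t$ attain the minimum in definition 2, and let $\epsilon>0$ be small.

**Step 1: a chain that reaches $t$ quickly.** Give weight $1$ to $E^*$ and weight $\epsilon$ to $H$. With $\Gamma$ as in (F2), put $\phi_i=\sum_{a\in T\setminus\{t\}}\Gamma_{ia}$ and $\phi_t=0$. By (F2) and the choice of $H$, we have $0\le\phi_i=O(\epsilon^{-\kappa})$. For $i\in V^*\setminus\{t\}$,

$$\sum_{(i,j)\in E^*}(\phi_j-\phi_i)+\epsilon\sum_{(i,j)\in H}(\phi_j-\phi_i)=-\mathbf 1_{i\in T}.\tag{13}$$

Different detours may share vertices of $G$, so we must choose successors consistently.

For $i\notin V^*$, consider the paths from $i$ that meet $V^*$ only at their last vertex. Let $\phi_i$ be the least value of $\phi$ at such a last vertex. Let $i^+$ be the second vertex of a shortest path attaining this value. Then $\phi_{i^+}=\phi_i$, and following successors leads to $V^*$.

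For $i\in V^*\setminus\{t\}$, let $k_i$ be its out-degree in $H$. Every terminal other than $t$ has $k_i\ge1$, since $w_H(t)<\infty$. If $k_i\ge1$, choose $(i,j)\in H$ with least $\phi_j$, and let $i^+$ be the second vertex of a detour from $i$ to $j$. Then $\phi_{i^+}\le\phi_j$.

Define rates $A$ on $G$ as follows. Edges of $E^*$ have rate $1$. The edge $(i,i^+)$ has rate $k_i\epsilon$ for $i\in V^*\setminus\{t\}$, and rate $1$ for $i\notin V^*$. All other rates are zero. By (13),

$$\sum_jA_{ij}(\phi_j-\phi_i)\le-\mathbf 1_{i\in T}\qquad\text{for all }i\ne t .$$

By Dynkin's formula, the chain with rates $A$ spends expected time $O(\epsilon^{-\kappa})$ in $T\setminus\{t\}$ before hitting $t$. Each visit to such a terminal lasts $\Theta(1/\epsilon)$ on average, so the expected number of these visits is $O(\epsilon^{1-\kappa})$.

From every vertex, a path of rate-one edges leads to $T$. The chain thus makes $O(1)$ expected jumps between visits to $T$. Its jump chain therefore reaches $t$ in $O(\epsilon^{1-\kappa})$ expected steps from every start.

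**Step 2: a flow with comparable proportions.** From each $i\in V^*\setminus\{t\}$, send $k_i\epsilon$ units along successors until they meet $V^*$. Call the result $Y$. The vector $\partial Y$ has size $O(\epsilon)$ and is supported on $V^*$. Since $E^*$ is connected, some signed vector $Z$ on $E^*$ has $\partial Z=-\partial Y$ and $\|Z\|=O(\epsilon)$.

For small $\epsilon$, the vector $X=X^*+Y+Z$ is a flow. Its outflows satisfy $u_t=0$ and $u_i\ge\epsilon$ on $V^*\setminus\{t\}$.

Set $P_{ij}=X_{ij}/u_i$ for $i\in V^*\setminus\{t\}$, set $P_{ii^+}=1$ for $i\notin V^*$, and let row $t$ be uniform over the edges leaving $t$. Then $X$ follows $P$. Outside row $t$, the entries of $P$ agree within constant factors with those of the jump chain in step 1.

**Step 3: perturbing the proportions.** Let $\|\xi\|_\infty\le\delta\le1$, and let $P'$ have rows proportional to $P_{ij}\exp(\xi_{ij})$. By (F2), changing entries by constant factors changes each $\Gamma_{jj}$ by a constant factor. The matrix $\Gamma'$ of $P'$ therefore has entries $O(\epsilon^{1-\kappa})$.

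Let $u'$ be the unique solution of $u'(P'-I)=d$ with $u'_t=0$. Then $(u'-u)(I-P')=u(P'-P)$. Multiplying by $\Gamma'$ gives

$$\|u'-u\|_1\le K\delta\,\epsilon^{1-\kappa}$$

for a constant $K$ independent of $\epsilon$ and $\delta$. Choose $\epsilon=(2K\delta)^{1/\kappa}$, so that this bound equals $\epsilon/2$.

To obtain finite scores, replace the zero entries of $P$ on $E$ by $\zeta>0$ and take logarithms. The resulting $P'$ and $u'$ are continuous in $(\zeta,\xi)$ near $\zeta=0$. For small $\zeta$, we therefore have $\|u'-u\|_1<\epsilon$ and $\|P'-P\|=O(\delta)$ throughout the cube.

It follows that $u'\ge0$ on $V^*$, and then everywhere by (1). Thus $X'_{ij}=u'_iP'_{ij}$ is a flow that follows $P'$, with $\|X'-X^*\|=O(\epsilon)$. Lemma 1 gives $\Delta_{\max}(\delta)=O(\epsilon)=O(\delta^{1/\kappa})$.

Finally, suppose $T=\{t\}$. Use the same construction with $H=\emptyset$, $\phi=0$ and $X=X^*$. Hitting times of $t$ are now $O(1)$, so $\|u'-u\|_1=O(\delta)$, while $u$ is bounded away from zero on $V^*\setminus\{t\}$. At $\zeta=0$, the flow $X'$ is supported on $E^*$, and (9) bounds its excess by $O(\delta^2)$. By continuity, the bound persists for small $\zeta>0$. This completes the proof of theorem 3. □

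### 9.6 Early Stopping

*Proof of proposition 1.* Let $P$ be a stochastic matrix on $E$, possibly with zero entries, that $X^*$ follows. Let $X^{(k)}$ be the iterates of the solver for $P$. They are bounded by the fixed point $X^*$. Induction along a topological order of the support of $X^*$ gives $X^{(n)}=X^*$.

Choose $s$ so that each row of $P^s$ is within $\ell_1$ distance $\delta$ of the corresponding row of $P$. Each row of $P^{s+\xi}$ is then within distance $4\delta$. Let $f'$ and $Y^{(k)}$ be the solver map and its iterates for $P^{s+\xi}$.

The map $f'$ does not increase $\ell_1$ distances, and $\|f'(X)-f(X)\|_1\le4\delta\|f(X)\|_1$ for every $X$. Hence

$$\|Y^{(k+1)}-X^{(k+1)}\|_1\le\|Y^{(k)}-X^{(k)}\|_1+4\delta\|X^*\|_1 .$$

It follows that $\|Y^{(n)}-X^*\|_1\le4n\delta\|X^*\|_1$. The same quantity bounds the total unmet demand, and routing that demand along shortest paths adds at most $D$ times as much. □
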